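\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\hb}{\widehat{\beta}_n}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pend}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Asymptotic normality of the LST regression estimator:\\
a counterexample and a short proof of a corrected theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zuo (2022) states a central limit theorem for the least sum of squares of
trimmed residuals (LST) estimator. We show that the statement is false in every
dimension and for every trimming constant $\alpha\ge1$, so it cannot be proved
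as it stands. For the default $\alpha=1$ and conditionally symmetric unimodal
errors, we give a short proof of asymptotic normality with a different
covariance matrix. For $\alpha>1$ no change of covariance can restore the
result: with Gaussian data, the error in the slopes is of order
$n^{-1/3+o_p(1)}$.

\medskip\noindent\textbf{Key words and phrases:} depth trimming, robust
regression, skipped mean, cube-root asymptotics.

\medskip\noindent\textbf{Running title:} Corrected asymptotics for the LST
\end{abstract}

\section{Introduction}

Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of a pair $(x,y)$ from the
linear model
\[
y=w'\beta_0+e,\qquad w=(1,x')'\in\R^p ,
\]
and let $r=y-w'\beta$ be the residual at a candidate $\beta$. The least squares
(LS) estimator is sensitive to outliers. Rousseeuw's (1984) least trimmed squares
(LTS) estimator resists them by dropping the largest squared residuals. The LST
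of Zuo and Zuo (2023) instead drops the residuals that lie more than $\alpha$
median absolute deviations (MADs) from their median, and minimizes the sum of
squares of the others.

Write $\hb$ for the LST and $\beta_{lst}$ for its population version. Let $I_i$
and $I$ indicate that a residual is retained, in the sample and in the
population respectively. The main theorem of Zuo (2022, Theorem 3.2) assumes that
$\sum_iw_iw_i'I_i$ and $E[ww'I]$ are invertible and that $E\|x\|^2<\infty$. Its
conclusion is
\begin{equation}\label{claim}
\sqrt n(\hb-\beta_{lst})\dto
\N\big(0,\,V^{-1}\operatorname{Cov}(\nabla)V^{-1}\big),
\qquad \nabla=2rwI,\quad V=2E[ww'I],
\end{equation}
with $r$ and $I$ evaluated at $\beta_{lst}$. The statement also appears as
Theorem 5.1 in the arXiv version of Zuo and Zuo (2023). We know of no earlier
correction.

\head{Example 1.1} Let $(x',e)'$ be standard normal and $\alpha=1$. Formula
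\eqref{claim} gives each coefficient the asymptotic variance $0.285$, although
the efficient LS estimator has asymptotic variance $1$. The true values for the
LST, derived in Section 4, are $2.14$ for the intercept and $14.02$ for each
slope. \pend

This article therefore does not prove \eqref{claim}. It disproves it (Theorem
2.1), proves a corrected version for $\alpha=1$ under additional assumptions on
the errors (Theorem 3.2), and shows that even the root-$n$ rate fails for
$\alpha>1$ and $p\ge2$ (Theorem 3.3). The corrected theorem rests on one
identity: up to a counting term, the LST objective is Huber's skipped-mean
objective plus a nonnegative penalty. The sign of the penalty gives consistency
and the rate in a single step, and its size gives the limit law.

The closest earlier results concern location, $p=1$. There the LST is the
scaled-deviation trimmed mean of Wu and Zuo (2009), and for $\alpha=1$ it is a
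metrically trimmed mean (Kim (1992)). Both papers prove asymptotic normality, and
we claim no novelty for that case. That trimming around an estimated center
contributes a first-order term is familiar from Ruppert and Carroll (1980). For
the LTS, the link with the skipped mean and the limit law are known; see
Rousseeuw and Leroy (1987), H\"ossjer (1994) and V\'{\i}\v{s}ek (2006). Our
counterexample uses a classical equivariance argument in the style of Pitman
(1939). The last step of Theorem 3.2 is the usual completion of the square, as in
van der Vaart (1998, Theorem 5.23). The mechanism behind Theorem 3.3 is that of
Kim and Pollard (1990).

Section 2 defines the estimator and gives the counterexample and the identity.
Section 3 contains the limit theorems, Section 4 applies them to confidence
regions, and Section 5 records what is left open.

\section{The LST and its preliminary properties}

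\subsection{Depth trimming and notation}

Let $P$ be the law of $(x,y)$, let $P_n$ be the empirical measure, and put
$\G_n=\sqrt n(P_n-P)$. Let $\mu_n(\beta)$ and $\sigma_n(\beta)$ be the median and
the MAD of $r_1,\dots,r_n$. As usual, the median of an even number of values is
the average of the middle two. For a fixed $\alpha\ge1$, the LST objective is
\[
Q_n(\beta)=P_n\big[r^2\,\I(|r-\mu_n(\beta)|\le\alpha\sigma_n(\beta))\big].
\]
Using $P$ and the population median and MAD instead gives $Q(\beta)$, whose
minimizer is $\beta_{lst}$. We do not rely on $Q_n$ attaining its infimum. In
Sections 3 and 4, $\hb$ is any estimator with
\begin{equation}\label{near}
Q_n(\hb)\le\inf_{\beta\in\R^p}Q_n(\beta)+o_p(n^{-1}),
\end{equation}
which includes every exact minimizer.

Since $r=e-w'(\beta-\beta_0)$, we take $\beta_0=0$ in all proofs and lemmas. We
write $\beta=(a,b')'$, with intercept $a$ and slopes $b$. Throughout, $e$ has a
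density given $x$, and $n>2p$. Then, almost surely, no $\beta$ makes more than
$p$ residuals equal, so the special convention of Zuo (2022) for a majority of
equal residuals is never used.

\subsection{Equivariance and a counterexample}

The \emph{Gaussian model} is $(x',e)'\sim\N(0,I_p)$. Let $\phi$ and $\Phi$ be the
standard normal density and distribution function. In this model put
\[
q=\Phi^{-1}(3/4),\quad t=\alpha q,\quad C_1=2\Phi(t)-1,\quad
\tau=\int_{-t}^tu^2\phi(u)\,du=C_1-2t\phi(t).
\]
An estimator is \emph{regression equivariant} if adding $w_i'h$ to every $y_i$
adds $h$ to it. A unique minimizer of $Q_n$ has this property.

\head{Theorem 2.1} \emph{For every $p\ge1$ and $\alpha\ge1$, the Gaussian model
satisfies the hypotheses of \eqref{claim}, but no regression equivariant
estimator has the limit law \eqref{claim}.}

\head{Proof:} At least $n/2>p$ points are retained, and any $p$ of the $w_i$ are
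almost surely linearly independent. Also $P(w'h=0)=0$ for $h\neq0$. So both
matrices in the hypotheses are invertible at every $\beta$, and clearly
$E\|x\|^2<\infty$. As $r\sim\N(-a,1+\|b\|^2)$,
\begin{equation}\label{gaussQ}
Q(\beta)=C_1a^2+\tau(1+\|b\|^2).
\end{equation}
Hence $\beta_{lst}=0$, and the covariance in \eqref{claim} is $(\tau/C_1^2)I_p$.
Multiplying the bounds $C_1<2t\phi(0)$ and $1-C_1\le \exp(-t^2/2)$ gives
$C_1(1-C_1)<2t\phi(t)$, that is, $\tau/C_1^2<1$.

Now let $T_n$ be equivariant. Then $T_n-\widehat\beta_{ls}$ is a function of the
design and the LS residuals. Given the design, it is therefore independent of
$\sqrt n\,\widehat\beta_{ls}\sim\N(0,(P_nww')^{-1})$. For a unit vector $h$,
\[
\big|E\exp(\mathrm{i}\sqrt n\,h'T_n)\big|
\le E\exp\big(-\tfrac12h'(P_nww')^{-1}h\big)\longrightarrow \exp(-\tfrac12).
\]
Under \eqref{claim} the left side would tend to
$\exp(-\tau/(2C_1^2))>\exp(-\tfrac12)$. \pend

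\head{Remark 2.1} The failure is not a matter of existence or uniqueness. For
$p=1$ the retained set does not depend on $\beta$, and its mean is the unique
minimizer. For $p\ge2$, Theorems 3.3 and 4.1 contradict \eqref{claim} for every
estimator satisfying \eqref{near}.

Two steps in the original proof are invalid. It differentiates with the trimming
indicator held fixed, whereas by \eqref{gaussQ} the Hessian of $Q$ is
$2\diag(C_1,\tau I_{p-1})$ and $V=2C_1I_p$. It also identifies $Q_n$ with an
average that uses the population median and MAD, which loses the fluctuations of
their sample versions. \pend

\subsection{A decomposition and Fisher consistency}

From here through Section 3.2, $\alpha=1$. Let $f(\cdot|x)$ be the conditional
density of $e$, put $f(u)=Ef(u|x)$, and let $q$ satisfy $P(|e|\le q)=1/2$. We
assume:
\begin{itemize}
\item[(A1)] $f(\cdot|x)$ is continuous, even, and nonincreasing on $[0,\infty)$;
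\item[(A2)] $E\big[\|w\|^2(1+f(0|x))\big]<\infty$;
\item[(A3)] $H:=E\big[ww'\{\I(|e|\le q)-2qf(q|x)\}\big]$ is invertible.
\end{itemize}
Then $f$ is continuous, and $f(0)\ge f(q)>0$ because $P(|e|>q)>0$. So $e$ has the
unique median $0$ and the unique MAD $q$.

\head{Remark 2.2} Suppose that $e$ is independent of $x$, with a continuous even
density that is strictly decreasing on $[0,\infty)$. Then (A1)--(A3) only require
$E[ww']$ to be finite and invertible. No moment of $e$ is needed, and $x$ may be
discrete. \pend

Let $\rho(u)=\min(u^2-q^2,0)$ be the skipped-mean loss. It is bounded and
Lipschitz, and $\rho'=2\psi$ away from $\pm q$, where $\psi(u)=u\I(|u|\le q)$. For
every set $W\subset\R$,
\begin{equation}\label{id}
u^2\I(u\in W)=\rho(u)+|u^2-q^2|\,\I\big(u\in W\triangle[-q,q]\big)+q^2\I(u\in W),
\end{equation}
as one sees by checking the four cases. Take
$W=[\mu_n(\beta)-\sigma_n(\beta),\,\mu_n(\beta)+\sigma_n(\beta)]$ and define
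\[
R_n(\beta)=P_n[\rho(r)-\rho(e)],\qquad
D_n(\beta)=P_n\big[|r^2-q^2|\,\I(r\in W\triangle[-q,q])\big]\ge0 .
\]
Let $K_n(\beta)$ be the number of retained points minus $\lceil n/2\rceil$.

\head{Lemma 2.1} \emph{Almost surely, $K_n\ge0$ on $\R^p$, $K_n=0$ on
$\mathbb{Q}^p$, and}
\begin{equation}\label{dec}
Q_n(\beta)-Q_n(0)=R_n(\beta)+D_n(\beta)-D_n(0)+q^2K_n(\beta)/n
\qquad(\beta\in\R^p).
\end{equation}

\head{Proof:} Let $k=\lceil n/2\rceil\ge2$. By the definition of the MAD,
$K_n(\beta)\ge0$, with equality unless the $k$th and $(k+1)$st smallest of the
deviations $|r_i-\mu_n(\beta)|$ are equal. For fixed $\beta$ the residuals have a
joint density. So almost surely the only tie is between the two smallest
deviations when $n$ is even. Now use that $\mathbb{Q}^p$ is countable, and
average \eqref{id} over the residuals at $\beta$ and at $0$. \pend

\head{Lemma 2.2} \emph{Let $R(\beta)=P[\rho(r)-\rho(e)]$. Then $H$ is positive
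definite, $R(\beta)=\beta'H\beta+o(\|\beta\|^2)$ as $\beta\to0$, and
$R(\beta)\ge c\min(\|\beta\|^2,1)$ on $\R^p$ for some $c>0$. Moreover
$\beta_{lst}=\beta_0$.}

\head{Proof:} We have $R(\beta)=EL_x(w'\beta)$, where
$L_x(v)=E[\rho(e-v)-\rho(e)\mid x]$ is even and
\begin{align*}
L_x'(v)&=-2\int_{v-q}^{v+q}(u-v)f(u|x)\,du
        =2\int_0^qu\,[f(u-v|x)-f(u+v|x)]\,du,\\
L_x''(v)&=2P(|e-v|\le q\mid x)-2q\,[f(v+q|x)+f(v-q|x)].
\end{align*}
The function $L_x''$ is continuous and bounded by $2+4qf(0|x)$. Taylor's formula
and dominated convergence give the expansion of $R$. By (A1), $L_x'\ge0$ on
$[0,\infty)$, so $R$ is nondecreasing along every ray from $0$. Thus $H$ is
positive semidefinite, hence positive definite by (A3). The lower bound holds
near $0$ by the expansion, and it extends along rays.

Finally, integrate \eqref{id} against $P$, with $W$ the population window. The
last term gives $q^2/2$ for every $\beta$. The middle term is nonnegative and
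vanishes at $\beta=0$. Hence $Q(\beta)-Q(0)\ge R(\beta)>0$ for $\beta\ne0$. \pend

\section{Asymptotics of the LST}

We use two standard facts about empirical processes. Part (i) below is the
Donsker property of Vapnik--Chervonenkis (VC) classes (Pollard (1984), Chapters
II and VII; van der Vaart and Wellner (1996), Theorems 2.5.2 and 2.6.7). Part
(ii) is the VC relative deviation inequality (Boucheron, Bousquet and Lugosi
(2005), Theorem 5.1, combined with Sauer's lemma). It is needed only in Section
3.3.

\head{Lemma 3.1} \emph{Let $\mathcal{G}$ be a jointly measurable family of
functions with a Euclidean parameter. Suppose that it has an envelope in
$L^2(P)$ and that its subgraphs form a VC class.}
\begin{itemize}
\item[(i)] \emph{$\sup_{g}|\G_ng|=O_p(1)$, and
$\sup\{|\G_n(g-\tilde g)|:P(g-\tilde g)^2\le\delta_n\}=o_p(1)$ whenever
$\delta_n\to0$.}
\item[(ii)] \emph{If $\mathcal{G}$ consists of indicators, there is a constant
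$C$ such that, with probability tending to one,
$|P_ng-Pg|\le C\big(\sqrt{Pg\,\log n/n}+\log n/n\big)$ for all
$g\in\mathcal{G}$.}
\end{itemize}

In each application the subgraphs are fixed Boolean combinations of polynomial
inequalities of bounded degree, so they form a VC class (Pollard (1984), Lemmas
II.15 and II.18). The envelope is always a constant or $q\|w\|$.

\subsection{Root-$n$ consistency}

Put $\kappa=2qf(q)$ and $d=E[wf(0|x)]/f(0)$, and define
\[
Z_n=\sqrt n\,P_n[w\psi(e)],\qquad
M_n=\frac{\sqrt n\,P_n\sgn(e)}{2f(0)},\qquad
U_n=\frac{\sqrt n\,P_n[\frac12-\I(|e|\le q)]}{2f(q)} .
\]
The summands are centered and square integrable, so all three are $O_p(1)$.

\head{Lemma 3.2} \emph{Under (A1)--(A3),}
\begin{itemize}
\item[(i)] $|R_n(\beta)-R(\beta)|\le O_p(n^{-1/2})\min(\|\beta\|,1)$,
\emph{uniformly in $\beta\in\R^p$;}
\item[(ii)] $nR_n(h/\sqrt n)=h'Hh-2h'Z_n+o_p(1)$,
\emph{uniformly for bounded $h$;}
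\item[(iii)] $nD_n(h/\sqrt n)=\kappa\,[(M_n-d'h)^2+U_n^2]+o_p(1)$,
\emph{uniformly for bounded $h$.}
\end{itemize}

\head{Proof:} Integrating $\rho'=2\psi$ gives
\[
\sqrt n\,[R_n(\beta)-R(\beta)]=\G_n[\rho(e-w'\beta)-\rho(e)]
=-2\beta'\int_0^1\G_n[w\psi(e-sw'\beta)]\,ds .
\]
Lemma 3.1(i), applied to each of the last two expressions, gives (i). By dominated
convergence, $w\psi(e-w'\beta)\to w\psi(e)$ in $L^2(P)$ as $\beta\to0$. So at
$\beta=h/\sqrt n$ the integral is $Z_n+o_p(1)$, and Lemma 2.2 gives (ii).

For (iii), let $\beta=h/\sqrt n$ and $F_{n,\beta}(v)=P_n\I(r\le v)$. For
$v\in\{-q,0,q\}$, uniformly for bounded $h$ and $s$,
\begin{equation}\label{edf}
\sqrt n\,[F_{n,\beta}(v+s/\sqrt n)-F_{n,0}(v)]
=f(v)s+h'E[wf(v|x)]+o_p(1).
\end{equation}
Indeed, the mean of the left side is
$E\int_0^{s+w'h}f(v+u/\sqrt n\,|x)\,du$, which has this expansion by (A2) and
dominated convergence. The centered part is $o_p(1)$ by Lemma 3.1(i). The same
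argument applies with $\I(r<v)$ in place of $\I(r\le v)$.

At $v=0$, \eqref{edf} reads
$\sqrt n\,[F_{n,\beta}(s/\sqrt n)-\frac12]=f(0)(s+d'h-M_n)+o_p(1)$. Taking
$s=M_n-d'h\pm\varepsilon$, with $\varepsilon>0$ arbitrary, brackets the median
$\mu_n=\mu_n(\beta)$. Next take the difference of \eqref{edf} at $v=q$ and
$v=-q$. The terms in $h$ and $\mu_n$ cancel by symmetry, leaving
\[
\sqrt n\,\big[P_n\I(|r-\mu_n|\le q+s/\sqrt n)-\tfrac12\big]
=2f(q)(s-U_n)+o_p(1).
\]
Taking $s=U_n\pm\varepsilon$ brackets the MAD $\sigma_n=\sigma_n(\beta)$. Thus,
uniformly for bounded $h$,
\begin{equation}\label{medmad}
\sqrt n\,\mu_n=M_n-d'h+o_p(1),\qquad \sqrt n\,(\sigma_n-q)=U_n+o_p(1).
\end{equation}

With probability tending to one, $W\triangle[-q,q]$ therefore consists of two
short intervals, one at $q$ and one at $-q$. Let $u=\mu_n+\sigma_n$. By Fubini's
theorem and \eqref{edf}, whether $u\ge q$ or $u<q$, the interval at $q$
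contributes
\[
\int_q^u2v\,[F_{n,\beta}(u)-F_{n,\beta}(v)]\,dv
=\int_q^u2v\,[f(q)(u-v)+o_p(n^{-1/2})]\,dv
=qf(q)(u-q)^2+o_p(n^{-1})
\]
to $D_n(\beta)$. In the same way, the interval at $-q$ contributes
$qf(q)(\mu_n-\sigma_n+q)^2+o_p(n^{-1})$. The sum is
$\kappa[\mu_n^2+(\sigma_n-q)^2]+o_p(n^{-1})$, and \eqref{medmad} gives (iii).
\pend

\head{Theorem 3.1} \emph{If $\alpha=1$ and (A1)--(A3) hold, then
$\hb-\beta_0=O_p(n^{-1/2})$.}

\head{Proof:} In \eqref{dec}, $D_n(\beta)$ and $K_n(\beta)$ are nonnegative. So
\eqref{near} and Lemma 3.2(iii) give
$R_n(\hb)\le D_n(0)+o_p(n^{-1})=O_p(n^{-1})$. Let $\delta=\min(\|\hb\|,1)$. By
Lemmas 2.2 and 3.2(i), $c\delta^2\le O_p(n^{-1/2})\,\delta+O_p(n^{-1})$. Hence
$\delta=O_p(n^{-1/2})$. \pend

\subsection{Asymptotic normality}

\head{Theorem 3.2} \emph{Let $\alpha=1$, assume (A1)--(A3), and put}
\[
J=H+\kappa\,dd',\qquad
\eta=w\,e\,\I(|e|\le q)+\frac{qf(q)}{f(0)}\,d\,\sgn(e).
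\]
\emph{Then $\beta_{lst}=\beta_0$, and}
\[
\sqrt n\,(\hb-\beta_{lst})=J^{-1}\sqrt n\,P_n\eta+o_p(1)
\dto\N\big(0,\;J^{-1}E[\eta\eta']J^{-1}\big).
\]

\head{Proof:} By Lemma 2.2, $\beta_{lst}=\beta_0$ and $J$ is positive definite.
Put $h_n=J^{-1}(Z_n+\kappa M_nd)=J^{-1}\sqrt n\,P_n\eta$. Insert Lemma 3.2(ii)
and (iii) into \eqref{dec} and complete the square. Uniformly for bounded $h$,
\[
n\,[Q_n(h/\sqrt n)-Q_n(0)]
=(h-h_n)'J(h-h_n)-h_n'Jh_n+q^2K_n(h/\sqrt n)+o_p(1).
\]
We use this at two points, both $O_p(1)$. The first is $\widehat h=\sqrt n\,\hb$,
where $K_n\ge0$. The second is $\sqrt n\,\tilde\beta$, where $\tilde\beta$ is
$h_n/\sqrt n$ with each coordinate rounded down to a multiple of $1/n$. There
$K_n=0$ by Lemma 2.1, and $\sqrt n\,\tilde\beta-h_n\to0$. Since
$Q_n(\hb)\le Q_n(\tilde\beta)+o_p(n^{-1})$, we get
$(\widehat h-h_n)'J(\widehat h-h_n)\le o_p(1)$. So $\widehat h=h_n+o_p(1)$, and
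the central limit theorem completes the proof. \pend

\head{Remark 3.1} Some condition on the error density must be added to the
hypotheses of \eqref{claim}, even when $\alpha=1$. Let $p=1$ and $\beta_0=0$, and
let $e$ have density $|u|$ on $[-1,1]$. Those hypotheses hold, and
$\beta_{lst}=0$. The distribution function is $(1+u|u|)/2$, so the sample median
$m$ and the sample MAD $s$ satisfy $\sqrt n\,m|m|\dto\N(0,1)$ and $s^2\to1/2$ in
probability. By Lemma 3.1(i),
$P_n[e\I(|e-m|\le s)]=2s^2m+\frac23m^3+O_p(n^{-1/2})$. Hence the LST equals
$(2+o_p(1))m+O_p(n^{-1/2})$, which has exact order $n^{-1/4}$. \pend

\subsection{Failure of the root-$n$ rate when $\alpha>1$}

For $\alpha>1$ the number of retained points varies with the slopes, and this
variation determines the rate.

\head{Theorem 3.3} \emph{In the Gaussian model with $p\ge2$ and $\alpha>1$, let
$\widehat b_n$ and $b_0$ be the slope parts of $\hb$ and $\beta_0$. Then
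$\|\widehat b_n-b_0\|=O_p\big((\log n/n)^{1/3}\big)$, and}
\[
P\big(\|\widehat b_n-b_0\|\le n^{-\gamma}\big)\to0
\qquad\text{\emph{for every} }\gamma>1/3 .
\]
\emph{In particular, $\sqrt n\,\|\hb-\beta_{lst}\|\to\infty$ in probability.}

\head{Proof:} We use $q,t,\tau$ from Section 2.2 and put
$\epsilon_n=n^{-3/4}\log n$. All bounds in Steps 1 and 2 are uniform in
$b\in\R^{p-1}$.

\medskip\noindent\emph{Step 1: reduction to an average.} Let
$\omega=(1+\|b\|^2)^{1/2}$ and $v=v_b=(e-x'b)/\omega\sim\N(0,1)$. Let $m$ and $s$
be the sample median and MAD of $v$. Whatever the intercept, a point is retained
exactly when $\chi:=\I(|v-m|\le\alpha s)$ equals $1$. Hence
\[
\min_aQ_n(a,b)=\omega^2S_n(b),\qquad
S_n(b)=P_n[v^2\chi]-(P_n[v\chi])^2/P_n\chi .
\]
By Lemma 3.1(i), the empirical distribution function of $v$ is uniformly within
$O_p(n^{-1/2})$ of $\Phi$. So $m$ and $s-q$ are $O_p(n^{-1/2})$. Consequently
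$\chi$ and $\I(|v|\le t)$ differ at a fraction $O_p(n^{-1/2})$ of the points, and
at those points $|v|=t+O_p(n^{-1/2})$. Also $P_n[v\I(|v|\le t)]=O_p(n^{-1/2})$
and $P_n\chi\ge1/2$. It follows that
\begin{equation}\label{S}
S_n(b)=P_n[v^2\I(|v|\le t)]+t^2P_n[\chi-\I(|v|\le t)]+O_p(n^{-1}).
\end{equation}
Apply Lemma 3.1(ii) to the events that $v$ lies in an interval, here of length
$O_p(n^{-1/2})$, and expand $\Phi$ to first order. For $\theta\in\{1,\alpha\}$
this gives
\begin{equation}\label{count}
P_n\big[\I(|v-m|\le\theta s)-\I(|v|\le\theta q)\big]
=2\theta\phi(\theta q)(s-q)+O_p(\epsilon_n),
\end{equation}
and the same holds with $|v-m|<\theta s$. Since
$P_n\I(|v-m|<s)\le\frac12\le P_n\I(|v-m|\le s)$, the case $\theta=1$ yields
$2\phi(q)(s-q)=\frac12-P_n\I(|v|\le q)+O_p(\epsilon_n)$. Insert this into
\eqref{count} with $\theta=\alpha$, and the result into \eqref{S}. With
$\lambda=\alpha\phi(t)/\phi(q)$, we obtain
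\[
S_n(b)=P_nG(v_b)+O_p(\epsilon_n),\qquad
G(v)=v^2\I(|v|\le t)+\lambda t^2\big[\tfrac12-\I(|v|\le q)\big].
\]
Here $EG(v_b)=\tau$ for all $b$, so $S_n(b)=\tau+o_p(1)$ by Lemma 3.1(i). Put
$Y_b=G(v_b)-G(v_0)$, which is bounded and has mean zero. Then
\begin{equation}\label{Delta}
\Delta_n(b):=\min_aQ_n(a,b)-\min_aQ_n(a,0)
=(\tau+o_p(1))\|b\|^2+P_nY_b+O_p(\epsilon_n).
\end{equation}
By \eqref{near}, $\Delta_n(\widehat b_n)\le\inf_b\Delta_n(b)+o_p(n^{-1})$.

\medskip\noindent\emph{Step 2: upper bound.} For $0\le u\le t$, let
$X_u=\I(|v_b|\le u)-\I(|v_0|\le u)$, which has mean zero. Then
\begin{equation}\label{Y}
Y_b=t^2(X_t-\lambda X_q)-\int_0^t2uX_u\,du .
\end{equation}
Given $x$, we have $X_u\ne0$ exactly when $e$ lies in
\begin{equation}\label{sym}
[-u,u]\;\triangle\;[x'b-u\omega,\;x'b+u\omega].
\end{equation}
This set has length at most $2|x'b|+2t\|b\|$. So $E|X_u|$ and $E|Y_b|$ are
$O(\|b\|)$. Lemma 3.1(ii), applied to the events $\{X_u=1\}$ and $\{X_u=-1\}$,
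now gives
\begin{equation}\label{mod}
|P_nY_b|\le O_p(1)\big(\sqrt{\|b\|\log n/n}+\log n/n\big).
\end{equation}
Since $\Delta_n(0)=0$, \eqref{Delta} and \eqref{mod} imply
$\|\widehat b_n\|^2\le O_p(1)\big((\|\widehat b_n\|\log n/n)^{1/2}+\epsilon_n\big)$.
As $\epsilon_n=o(n^{-2/3})$, the upper bound follows.

\medskip\noindent\emph{Step 3: lower bound.} Let $b=(\delta,0,\dots,0)'$ with
$\delta\downarrow0$, and let $x_{(1)}$ be the first coordinate of $x$. By
\eqref{sym} and dominated convergence, $EX_u^2/\delta\to2\phi(u)E|x_{(1)}|$ for
$u\in\{q,t\}$. Likewise $E|X_tX_q|/\delta\to0$, because $t\neq q$. The integral in
\eqref{Y} is at most $2t|v_b-v_0|$ in absolute value, so its mean square is
$O(\delta^2)$. Therefore
\[
EY_b^2/\delta\longrightarrow
\varsigma^2:=2t^4\,[\phi(t)+\lambda^2\phi(q)]\,E|x_{(1)}|>0 .
\]

It suffices to treat $1/3<\gamma<1/2$. Fix an integer $L$ and exponents
$1/3<\gamma_1<\dots<\gamma_L<\gamma$. Put $b_j=(n^{-\gamma_j},0,\dots,0)'$ and
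$T_j=n^{(1+\gamma_j)/2}P_nY_{b_j}$. The centered variables
$n^{\gamma_j/2}Y_{b_j}$ are bounded by $O(n^{1/4})$, and their variances tend to
$\varsigma^2$. For $i<j$, their covariance is
$O(n^{(\gamma_i+\gamma_j)/2}E|Y_{b_j}|)=O(n^{(\gamma_i-\gamma_j)/2})\to0$. By
Lindeberg's theorem, $(T_1,\dots,T_L)\dto\N(0,\varsigma^2I_L)$.

Because $1/3<\gamma_j<1/2$, \eqref{Delta} gives
$\Delta_n(b_j)=n^{-(1+\gamma_j)/2}(T_j+o_p(1))$. On the event
$\|\widehat b_n\|\le n^{-\gamma}$, \eqref{Delta} and \eqref{mod} give
$\Delta_n(\widehat b_n)\ge-O_p(n^{-(1+\gamma)/2}\log n)$. Since $\widehat b_n$
nearly minimizes $\Delta_n$, this event forces $T_j\ge-o_p(1)$ for every $j$.
Hence $\limsup_nP(\|\widehat b_n\|\le n^{-\gamma})\le2^{-L}$, and $L$ is
arbitrary. \pend

\section{Inference procedures}

For $\alpha=1$, the next result replaces Theorem 4.1 of Zuo (2022). Put
$z=\Phi^{-1}(3/4)$, $\tau=\frac12-2z\phi(z)$ and $\ell=z\phi(z)/\phi(0)$.

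\head{Theorem 4.1} \emph{Let $\alpha=1$ and $E[ww']=I_p$, and let
$e\sim\N(0,\sigma^2)$ be independent of $x$. Then
$\sqrt n(\hb-\beta_0)\dto\N(0,\sigma^2\Gamma)$, where
$\Gamma=\diag(\Gamma_0,\Gamma_1I_{p-1})$ and}
\[
\Gamma_0=4\big[\tau+4\ell(\phi(0)-\phi(z))+\ell^2\big]\approx2.14,\qquad
\Gamma_1=1/\tau\approx14.02 .
\]

\head{Proof:} In Theorem 3.2 we have $q=\sigma z$, $\kappa=\frac12-\tau$,
$H=\tau I_p$ and $d=(1,0,\dots,0)'$. So $J=\diag(\frac12,\tau I_{p-1})$ and
$\eta=(\psi(e)+\sigma\ell\sgn(e),\;x'\psi(e))'$. Now use $Ex=0$,
$E\psi(e)^2=\sigma^2\tau$ and $E|\psi(e)|=2\sigma(\phi(0)-\phi(z))$. \pend

\head{Confidence regions} By \eqref{medmad} and Theorem 3.1,
$\widehat\sigma=\sigma_n(\hb)/z$ is consistent for $\sigma$. Let
$\chi^2_{p,1-\gamma}$ be the $1-\gamma$ quantile of the $\chi^2_p$ law. In the
setting of Theorem 4.1, the ellipsoid
\[
\big\{\beta:\ n(\hb-\beta)'\Gamma^{-1}(\hb-\beta)
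\le\widehat\sigma^2\chi^2_{p,1-\gamma}\big\}
\]
covers $\beta_0$ with probability tending to $1-\gamma$. In contrast, a nominal
$95\%$ interval for a slope based on \eqref{claim} has limiting coverage
$2\Phi(1.96\sqrt{0.285/14.02})-1\approx22\%$.

\section{Concluding remarks}

Statement \eqref{claim} fails at the Gaussian model for all $p$ and $\alpha$. For
$\alpha=1$, asymptotic normality holds under (A1)--(A3) with the covariance of
Theorem 3.2. The Gaussian efficiency of the slopes is then $\tau\approx7.1\%$, the
same as for the LTS that retains half of the data. For $\alpha>1$ the slopes are
not root-$n$ consistent at the Gaussian model. These results concern estimators
that satisfy \eqref{near}, which the output of an approximate algorithm need not
do.

We have not treated asymmetric errors, and we do not claim that (A1)--(A3) are
necessary. For $\alpha>1$ we have determined the exponent of the rate at the
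Gaussian model, but not the limit law. Expansion \eqref{Delta} suggests a limit
of the type found by Kim and Pollard (1990).

\end{document}
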